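# THE SOLUTION SETS OF A QUASICOMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which subsets of $R^n$ are the set of all solutions of a quasicomplementarity problem (QCP). The operator is assumed continuous, coercive and strictly T-monotonic, and the obstacle map continuous, order-preserving and bounded above. For $n=2$ we give a necessary and sufficient condition, valid for all compact sets. For every $n\ge 14$ we prove that the question is algorithmically undecidable, even for rational polyhedra that are complete lattices. Both results hold equally for fixed point sets of bounded continuous order-preserving maps.

*Key words:* Quasicomplementarity problem, Solution set, Order-preserving map, Converse of Tarski's theorem, Undecidability.

## 1. Introduction

Given operators $A,B:R^n\to R^n$ and a vector $f$, the QCP asks for $u\in R^n$ with

$$\min\{Au-f,\ u-Bu\}=0. \tag{1}$$

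We work under the hypotheses of Zhou, Zan and Zeng [13].

**(H)** $B$ is continuous and order-preserving, and there is $b\in R^n$ with $Bv\le b$ for all $v$. The operator $A$ is continuous, $(Av,v-b)/\|v\|\to+\infty$ as $\|v\|\to\infty$, and $(Au-Av,(u-v)^+)>0$ whenever $(u-v)^+\ne0$.

The two monotonic algorithms of [13] converge to *a* solution of (1), which may depend on the initial vector. It is natural to ask what the set of all solutions can look like. Call $K\subset R^n$ a *solution set* if it is the set of all solutions of some problem (1) satisfying (H).

Solution sets turn out to be the fixed point sets of bounded maps that are both continuous and order-preserving. With only one of these two properties the answer is simple. Every nonempty compact set is the fixed point set of a bounded continuous map [10]. A compact set $K$ is the fixed point set of a bounded order-preserving map exactly when it is a complete lattice in the induced order. Here necessity is Tarski's theorem [12], and for sufficiency one takes $x\mapsto\sup_K\{u\in K:u\le x\}$.

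We prove three results for the two properties together. Theorem 1 describes all solution sets in the plane. Theorem 2 shows that in higher dimensions the question contains the extension problem for maps into spheres. Theorem 3 concludes that, for $n\ge14$, no algorithm recognizes solution sets among rational polyhedra.

Work on quasivariational inequalities with several solutions has concentrated on the least and greatest ones (see [2] and its references). For continuous order-preserving maps, the results of Amann [3] and of Dancer and Hess [7] give necessary conditions on the fixed points, and the constructions of Smale [11] and Enciso [8] give examples. Fixed point sets of order-preserving maps that commute with the addition of constants are characterized in [1]. We know of no earlier characterization or undecidability result without that restriction. Our planar condition extends pattern conditions on permutations from [4, 5]. Our source of undecidability is the theorem of [6], which Franek and Krčál [9] used earlier for robust solvability of equations.

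## 2. Reduction to Fixed Point Sets

Inequalities, maxima and minima of vectors are componentwise, $[x,y]$ is the order interval, and $e=(1,\dots,1)$ in any dimension. A map $R^n\to R^n$ is *admissible* if it is continuous and order-preserving and has bounded range.

One step of Algorithm SCP in [13] sends $x$ to the unique solution $y=Fx$ of

$$\min\{Ay-f,\ y-Bx\}=0. \tag{2}$$

Under (H), the map $F$ is well defined, has bounded range and is order-preserving [13, Lemmas 1 and 2]. Its fixed points are the solutions of (1).

**Lemma 1.** *A set is a solution set if and only if it is the fixed point set of an admissible map. In that case the operator $A$ in (1) can be prescribed arbitrarily, subject to (H).*

*Proof.* By (2) the graph of $F$ is closed. Since its range is bounded, $F$ is continuous and hence admissible.

Conversely, let $T$ be admissible with upper bound $b'$, and let $A$ satisfy the conditions of (H) for some $b$. Adding the T-monotonicity inequalities for $(u,v)$ and $(v,u)$ shows that $A$ is monotone. With $c=2b'-b$ we get

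$$2(Av,v-b')=(Av,v-b)+(Av,v-c)\ge (Av,v-b)+(Ac,v-c).$$

So (H) holds with $B=T$ and with $b'$ in place of $b$. Choose $f$ such that $f\le Av$ on the range of $T$. Then $y=Tx$ solves (2), so $F=T$. ∎

For an admissible map $F$, we call $x$ a *subsolution* if $x\le Fx$ and a *supersolution* if $Fx\le x$. The following facts are standard.

**Lemma 2.** *Let $F$ be admissible, with fixed point set $K$.*

(a) *If $x$ is a subsolution, $y$ is a supersolution and $x\le y$, then $[x,y]$ meets $K$.*

(b) *$K$ is compact and has a least and a greatest element.*

(c) *The maximum of two points of $K$ is a subsolution, and their minimum is a supersolution.*

(d) *Let $u\in K$ and $u_i=x_i$. Then $(Fx)_i\ge x_i$ if $u\le x$, and $(Fx)_i\le x_i$ if $u\ge x$.*

*Proof.* The iterates of a subsolution $x$ increase to a fixed point, and they stay below every supersolution $y\ge x$. This gives (a). Taking for $x$ a lower bound of the range gives the least element, and the greatest is obtained dually. The set $K$ is closed and bounded. Finally, for $u\in K$, the inequality $u\le x$ implies $u\le Fx$. This and its dual give (c) and (d). ∎

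## 3. Solution Sets in the Plane

Let $K\subset R^2$ be compact and nonempty, and let $\pi_1,\pi_2$ be the coordinate projections. For $x\in\pi_1K$, let $C(x)$ be the smallest closed interval containing $\{y:(x,y)\in K\}$. Put

$$H_1=\{(x,y):x\in\pi_1K,\ y\in C(x)\}.$$

This is a compact set. A *gap* of $\pi_1K$ is a bounded component $I=(x,x')$ of its complement. A *passage* for $I$ is a nonempty open interval $G$ such that

- $\overline G$ meets both $C(x)$ and $C(x')$;
- all points of $K$ with ordinate in $G$ lie on the same side of the strip $I\times R$.

Exchanging the coordinates defines $H_2$, the gaps of $\pi_2K$ and their passages. We consider three conditions.

**(P1)** $K$ has a least and a greatest element.

**(P2)** $H_1\cap H_2=K$.

**(P3)** Every gap of $\pi_1K$ and every gap of $\pi_2K$ has a passage.

**Lemma 3.** *Every solution set in $R^2$ satisfies (P1)–(P3).*

*Proof.* Let $F$ be admissible with fixed point set $K$, and put $V=F-\mathrm{id}$. Lemma 2(b) gives (P1). By Lemma 2(d), $V_i=0$ on $H_i$, which gives (P2).

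Let $I=(x,x')$ be a gap of $\pi_1K$. Choose $r$ such that the range of $F$ lies in $[-r,r]^2$, and set

$$Z=\{(\xi,\eta)\in\overline I\times R:\ V_1(\xi,\eta)+(\eta-r)^+-(-\eta-r)^+=0\}.$$

The function in this equation is nondecreasing in $\eta$ and tends to $\pm\infty$ as $\eta\to\pm\infty$, uniformly in $\xi\in\overline I$. So $Z$ is compact and its vertical sections are nonempty intervals. Every zero of $V_2$ has $|\eta|\le r$. Hence the zeros of $V_2$ on $Z$ are exactly the points of $K$ over $\overline I$.

The part $Z'$ of $Z$ over $I$ is connected, since it projects onto $I$ by a closed map with connected fibres. Its closure contains a point $z$ with abscissa $x$. If $z\notin\{x\}\times C(x)$, add to $Z'$ the vertical segment from $z$ to the nearest point of $\{x\}\times C(x)$, omitting the latter point. Do the same at $x'$. We obtain a connected set $Z''\subset Z\setminus K$ whose closure meets both $\{x\}\times C(x)$ and $\{x'\}\times C(x')$.

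On $Z''$ the function $V_2$ has a constant sign. Suppose it is positive. By Lemma 2(d), $\pi_2Z''$ misses the closed set $\pi_2\{u\in K:u_1\ge x'\}$. The component of the complement of that set which contains $\pi_2Z''$ is a passage. If the sign is negative, use $\{u\in K:u_1\le x\}$ instead. Gaps of $\pi_2K$ are treated in the same way. ∎

**Lemma 4.** *Assume (P2) and (P3). There are compact sets $Z_1,Z_2$ with $Z_1\cap Z_2=K$ such that, for $i=1,2$, the projection $\pi_i$ maps $Z_i$ onto the convex hull of $\pi_iK$ with intervals as fibres.*

*Proof.* For each gap $I=(x,x')$ of $\pi_1K$ we construct a *link*. This is the graph of a continuous function on $\overline I$ whose ends lie in $H_1$ and whose other points lie in $I\times G$ for a passage $G$. There are two cases.

If $C(x)$ and $C(x')$ are disjoint, take the *straight link* joining the nearest points of $\{x\}\times C(x)$ and $\{x'\}\times C(x')$. Its ends belong to $K$, and the open interval between their ordinates lies in every passage.

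Otherwise let $C(x)\cap C(x')=[c,d]$. Then $c,d\in\pi_2K$. Three pairwise intersecting intervals have a common point, so the closure of a passage contains some $t_0\in[c,d]$. We can therefore choose a bounded passage $G$ with an endpoint $t\in[c,d]\cap\pi_2K$. Indeed, if $t_0\in\pi_2K$, take $t=t_0$ and shrink the passage. If not, take for $G$ the gap of $\pi_2K$ containing $t_0$, whose closure lies in $[c,d]$. The link is the *tent*

$$\eta=t\pm\varepsilon_I\,\mathrm{dist}(\xi,\{x,x'\}),\qquad \xi\in\overline I. \tag{3}$$

The sign points into $G$, and $\varepsilon_I\in(0,1)$ is so small that $\eta\in G$ for $\xi\in I$.

Let $Z_1$ be the union of $H_1$ and these links. It is bounded. It is also closed: links over distinct gaps have widths tending to zero, so by compactness of $K$ they accumulate only in $H_1$. Define $Z_2$ symmetrically.

By the definition of a passage, $H_2$ misses $I\times G$, and symmetrically for $H_1$. In view of (P2), it remains to arrange that the links of a gap $I$ of $\pi_1K$ and a gap $J=(y,y')$ of $\pi_2K$ do not meet in $I\times J$.

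*Two tents.* Let their base lines be $\eta=t$ and $\xi=s$. Then $t\notin J$ and $s\notin I$. At a common point of $I\times J$, formula (3) would give both $|\eta-t|<|\xi-s|$ and $|\xi-s|<|\eta-t|$.

*A tent and a straight link.* By symmetry let the tent belong to $I$. If the straight link of $J$ enters $I\times G$, its ends lie on opposite sides of $I\times R$. So $J$ meets $G$, but $y$ and $y'$ are not both in $G$. At most two gaps $J$ have this property. Along each of these links, $|\eta-t|$ is an affine function of $\xi$, and it is positive on $I$ because $t\notin J$. Hence the tent misses them once $\varepsilon_I$ is small enough.

*Two straight links.* Suppose they meet in $I\times J$. Let $\alpha<\alpha'$ be the ordinates of the ends of the link of $I$, and let $\beta<\beta'$ be the abscissas of the ends of the link of $J$. Then $J\subset(\alpha,\alpha')$ and $I\subset(\beta,\beta')$. The ends of the link of $J$ lie on opposite sides of $I\times R$, and $(\alpha,\alpha')$ lies in a passage for $I$. So one of $y,y'$, say $y$, equals $\alpha$ or $\alpha'$.

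The end of the link of $I$ at height $y$ is a point of $K$ with abscissa in $[\beta,\beta']$. The only such point at height $y$ is an end of the link of $J$. The two segments thus share an end and another point, so one contains the other. Neither has a point of $K$ in its relative interior. Hence they coincide and form a diagonal of $\overline I\times\overline J$. No other link enters $I\times J$, and bending one of the two inside this rectangle separates them. ∎

**Theorem 1.** *A nonempty compact set $K\subset R^2$ is a solution set if and only if it satisfies (P1)–(P3).*

*Proof.* Necessity is Lemma 3. For sufficiency, let $\underline u,\overline u$ be the least and greatest elements of $K$, and take $Z_1,Z_2$ from Lemma 4. Extend $Z_1$ by horizontal rays going left from $\underline u$ and right from $\overline u$. Extend $Z_2$ by vertical rays in the same way. We still have $Z_1\cap Z_2\cap[\underline u,\overline u]=K$.

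The sets $U^+$ and $U^-$ of points strictly above and strictly below $Z_1$ are open. Put

$$V_1(z)=\mathrm{dist}(z,R^2\setminus U^+)-\mathrm{dist}(z,R^2\setminus U^-).$$

This function is 2-Lipschitz, is nondecreasing in the second coordinate, and vanishes exactly on $Z_1$. Define $V_2$ symmetrically. Then $z\mapsto z+V(z)/2$ is order-preserving and fixes $\underline u$ and $\overline u$, so it maps $[\underline u,\overline u]$ into itself. Precomposing it with the projection onto this box gives an admissible map with fixed point set $K$. Lemma 1 completes the proof. ∎

**Remark 1.** The set $\{(0,0),(1,3),(2,4),(3,1),(4,2),(5,5)\}$ is a lattice but not a solution set, since the gap $(2,3)$ of its first projection has no passage. More generally, let $K$ be the graph of a permutation. The gaps of $\pi_1K$ all have passages exactly when the permutation avoids the patterns 2-41-3 and 3-14-2, which define Baxter permutations (see [4, 5]), and the patterns 2-14-3 and 3-41-2 studied in [4].

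**Remark 2.** For a finite union of rational polytopes in $R^2$, conditions (P1)–(P3) form a first-order sentence over the reals. They can therefore be decided by quantifier elimination.

## 4. Solution Sets and Maps into Spheres

Let $m\ge2$ and $k\ge3$. Write

$$s(w)=w_1+\dots+w_m,\qquad D=\{w\in[-1,1]^m:s(w)=0\}.$$

Let $X\subset D$ be compact and nonempty, and let $X_1,\dots,X_k$ be closed subsets of $X$ with empty intersection. Put $I(w)=\{i:w\in X_i\}$ and $d_i(w)=\min\{1,\mathrm{dist}(w,X_i)\}$, with $d_i=1$ if $X_i$ is empty.

For $J\subset\{1,\dots,k\}$, let $p^J\in R^k$ have components $0$ in $J$ and $2$ outside $J$. Define

$$E=\{y\in R^k:\max_i y_i=1,\ \min_i y_i=-1\},$$

$$K_w=E\cup\{-2e\}\cup\{p^J:J\subset I(w)\},$$

$$K=\{(w,y):w\in X,\ y\in K_w\}\cup\{(e,2e),\,(-e,-2e)\}\subset R^{m+k}. \tag{4}$$

Let $\Sigma=\{g\in R^k:\min_i g_i=0,\ \sum_i g_i=1\}$. This is the boundary of a simplex, a sphere of dimension $k-2$. A *labelling* is a continuous map $g:X\to\Sigma$ with $g_i=0$ on $X_i$ for every $i$.

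We first obtain a labelling from a problem with solution set $K$, by evaluating its residual between the supersolutions and the subsolutions.

**Lemma 5.** *If the set (4) is a solution set, then a labelling exists.*

*Proof.* Let $F$ be admissible with fixed point set $K$. For $w\in X$, both points $(w,\pm2e)$ belong to $K$. By Lemma 2(d),

$$F(w,y)-(w,y)=(0,v(w,y))\qquad (w\in X,\ y\in[-2,2]^k),$$

where $v$ is continuous with values in $R^k$. Put $q(w)=d(w)/\max_i d_i(w)$, and consider the points

$$z(w,t)=(w,\,t\,q(w)),\qquad -1\le t\le1.$$

The vector $q(w)$ is nonnegative, and its largest component is $1$. Replacing any other component by $-1$ gives a point of $E$. Since $k\ge3$, the vector $q(w)$ is the maximum of two such points. So $z(w,1)$ is a subsolution by Lemma 2(c). It does not belong to $K$, and hence it is not a supersolution. Dually, $z(w,-1)$ is a supersolution and not a subsolution.

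We may thus define

$$t^-(w)=\max\{t:z(w,t)\text{ is a supersolution}\},$$

$$t^+(w)=\min\{t:z(w,t)\text{ is a subsolution}\},$$

and we have $t^-<1$ and $t^+>-1$. If $t^+(w)\le t^-(w)$, Lemma 2(a) gives a point of $K$ in $\{w\}\times(-1,1)^k$. There is no such point, so $t^-<t^+$ on $X$.

The sets of subsolutions and supersolutions are closed. Therefore $t^-$ is upper semicontinuous and $t^+$ is lower semicontinuous. Near each point of $X$ some constant lies strictly between them, and a partition of unity gives a continuous function $t$ with $t^-<t<t^+$.

The point $z(w,t(w))$ is neither a subsolution nor a supersolution. Hence $h(w)=v(w,t(w)q(w))$ has both a positive and a negative component. If $w\in X_i$, then $q_i(w)=0$ and $z(w,t(w))\le(w,p^{\{i\}})\in K$, so $h_i(w)\le0$ by Lemma 2(d). It follows that $g=h^+/\sum_i h_i^+$ is a labelling. ∎

For the converse we borrow two devices. One is Robbins' map with a prescribed fixed point set [10]. The other is Smale's idea [11] of gaining monotonicity by adding a large multiple of $s(w)e$.

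**Lemma 6.** *If a labelling exists, then the set (4) is the fixed point set of an admissible Lipschitz map.*

*Proof.* Let $g$ be a labelling. Choose a Lipschitz map $\tilde g:R^m\to R^k$ whose components differ from those of $g$ by at most $\varepsilon<1/(2k)$ on $X$. Put $\gamma_i=\min\{1,(\tilde g_i-\varepsilon)^+\}$. On $X$, the function $\gamma_i$ vanishes where $g_i=0$ and is positive where $g_i\ge1/k$. So for every $w\in X$ there are indices $j,l$ with

$$\gamma_j(w)>0,\qquad w\notin X_j,\qquad \gamma_l(w)=0. \tag{5}$$

Fix $w^0\in X$. Let $\bar w$ be the point of $D$ nearest to $w\in R^m$, and put

$$\rho(w)=\bar w+\min\{1,\mathrm{dist}(\bar w,X)\}\,(w^0-\bar w).$$

The map $\rho:R^m\to D$ is Lipschitz, and its fixed point set is $X$.

Let $\chi_r$ denote componentwise truncation to $[-r,r]$. For $y\in R^k$ write

$$\hat y=\chi_1(y),\qquad a=1-\max_i\hat y_i,\qquad c=1+\min_i\hat y_i,$$

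$$V_i=(1+\gamma_i(w))\,c-a,\qquad N_i=\min\{V_i,\ d_i(w)+|\hat y_i|\}.$$

Define

$$F(w,y)=\Big(\chi_1\big(\rho(w)+\lambda s(w)e\big),\ \ \chi_2\big(\hat y+N+\lambda s(w)e\big)\Big). \tag{6}$$

The function $\hat y_i+N_i=\min\{\hat y_i+V_i,\ d_i(w)+2\hat y_i^+\}$ is nondecreasing in $y$ and takes values in $[-3,3]$. It is Lipschitz in $w$, uniformly in $y$. So for sufficiently large $\lambda\ge5$, the map $F$ is admissible and Lipschitz.

Let $(w,y)$ be a fixed point, and suppose first that $s(w)>0$. Then $w\ge\rho(w)$. If some $w_j<1$, then $w_j=\rho_j(w)+\lambda s(w)$, and summing gives $s(w)\ge\lambda s(w)$, which is false. Thus $w=e$, and (6) gives $y=2e$. In the same way $s(w)<0$ gives $(w,y)=(-e,-2e)$. Both points are indeed fixed.

If $s(w)=0$, the fixed point equations say that $w\in X$ and $y=\chi_2(\hat y+N)$. Then $N_i>0$ forces $\hat y_i=1$, and $N_i<0$ forces $\hat y_i=-1$. If $N_i=0$, then $y_i=\hat y_i$. There are four cases.

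1. If $a=c=0$, then $N=0$ and $y=\hat y\in E$.
2. If $a>0=c$, then all $N_i$ are negative. So $\hat y=-e$, $a=2$ and $y=-2e$.
3. If $c>0=a$, then all $V_i$ are positive. For each $i$, either $\hat y_i=1$, or $d_i(w)=\hat y_i=0$. Hence $c\ge1$, and $N_i\ge1$ wherever $\hat y_i=1$. So $y=p^J$ with $J\subset I(w)$.
4. If $a>0$ and $c>0$, then $N=0$, so all $V_i\ge0$. Take $j,l$ from (5). Since $d_j(w)>0$, we have $V_j=0$. But then $V_l=V_j-\gamma_j(w)c<0$, a contradiction.

Conversely, substitution shows that every $y\in K_w$ satisfies $y=\chi_2(\hat y+N)$. For $y=p^J$ one uses that $J\ne\{1,\dots,k\}$, so that $a=0$ and $c\ge1$. Hence the fixed point set of $F$ is $K$. ∎

**Theorem 2.** *The set (4) is always compact and a complete lattice in the induced order. It is a solution set if and only if a labelling exists.*

*Proof.* The equivalence follows from Lemmas 1, 5 and 6. The set is compact because $X$ and the $X_i$ are.

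Fix $w\in X$, and replace $X$ by $\{w\}$ and each $X_i$ by $X_i\cap\{w\}$. These data have a labelling, namely the $j$th unit vector for any $j\notin I(w)$. The resulting admissible map sends $\{w\}\times[-2,2]^k$ into itself, with fixed point set $\{w\}\times K_w$ in this box. By Tarski's theorem, $K_w$ is a complete lattice.

Distinct points of $X$ are incomparable. So $K$ consists of mutually incomparable complete lattices together with a new top and bottom, and it is a complete lattice. ∎

## 5. Undecidability

A *rational polyhedron* is a finite union of convex polytopes with rational vertices. We use the following result of Čadek, Krčál, Matoušek, Vokřínek and Wagner [6, Theorem 1.1(a)].

*For a fixed triangulation of $S^2$, no algorithm decides, given a finite four-dimensional simplicial complex $X$, a subcomplex $Y$ and a simplicial map $\varphi:Y\to S^2$, whether $\varphi$ extends continuously to $X$.*

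**Lemma 7.** *Let $X$ be a finite simplicial complex, $Y$ a subcomplex and $\varphi:Y\to\Sigma$ a continuous map. Put $X_i=\{w\in Y:\varphi_i(w)=0\}$. These sets have empty intersection, and a labelling exists if and only if $\varphi$ extends to a continuous map $X\to\Sigma$.*

*Proof.* The intersection is empty because $\sum_i\varphi_i=1$. Every extension of $\varphi$ is a labelling.

Conversely, let $g$ be a labelling. Each $w\in Y$ lies in some $X_i$, and there $g_i(w)=\varphi_i(w)=0$. So the linear homotopy from $g|_Y$ to $\varphi$ stays in $\Sigma$. By the homotopy extension property of $(X,Y)$, the map $\varphi$ extends. ∎

**Theorem 3.** *Fix $n\ge14$. No algorithm decides whether a given rational polyhedron in $R^n$ is the solution set of a problem (1) satisfying (H). This remains true if the polyhedron is known to be a complete lattice in the induced order, and if $A$ is fixed as any operator allowed by (H).*

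*Proof.* Take $k=4$ and $m=n-4\ge10$, so that $\Sigma$ is the boundary of a tetrahedron.

We may take $\Sigma$ as the target in the result of [6]. To see this, send the vertices of one triangle of the given sphere to three distinct vertices of $\Sigma$, and send all other vertices to the fourth. This defines a simplicial map of degree $\pm1$, hence a homotopy equivalence. By the homotopy extension property, composing $\varphi$ with it does not affect extendability.

Let $(X,Y,\varphi)$ be an instance. Placing the vertices of $X$ at distinct rational points of the curve $(t,t^2,\dots,t^9)$ embeds $X$ linearly in $R^9$. Since $\dim D=m-1\ge9$, an injective rational linear map carries this copy into $D$.

The sets $X_i$ of Lemma 7 are subcomplexes, and $E$ is a union of faces of a cube. So the set $K$ in (4) is a rational polyhedron that can be computed from the instance. By Theorem 2 and Lemma 7, it is a complete lattice, and it is a solution set exactly when $\varphi$ extends. By Lemma 1, prescribing $A$ does not change the answer. An algorithm for our question would therefore contradict [6]. ∎

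**Remark 3.** Every nonzero element of a homotopy group $\pi_q(S^{k-2})$, with $q\ge1$ and $k\ge3$, occurs as an obstruction. Take $m=q+2$, let $X\subset D$ be a $(q+1)$-simplex and let $Y$ be its boundary. The set (4) built from $\varphi:Y\to\Sigma$ is a solution set exactly when $\varphi$ is null-homotopic. The Hopf map gives an example in $R^9$ that is not a solution set.

**Remark 4.** We do not claim that the dimension 14 is optimal. Decidability for $3\le n\le13$ is left open. The sets (4) are infinite, so Theorem 3 also leaves open the recognition of finite solution sets for $n\ge3$.
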